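# Training Rounds versus Queries in Constrained Composition of Diffusion Models: The Exact Worst-Case Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretrained diffusion models can be composed by seeking the distribution whose largest reverse KL divergence to them is smallest. Khalafi, Hounie, Ding and Ribeiro showed that the solution is a weighted product. They proposed learning its weights by dual ascent, with or without training a product model after each update, and left the cost of these methods open. We determine the best possible worst-case cost in an oracle model. Training returns any weighted product exactly. Every available model supplies exact samples, together with log-densities and denoisers of uniform inverse-polynomial accuracy. Suppose the optimal value is at most $u$, and the output law must be within total variation $1/u$ of a distribution of value at most $Cu$. For fixed $C>1$, a fixed number $H$ of training runs, and up to $u^{2H+1}$ pretrained models, the number of queries needed is

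$$\exp\Big(C\big[1-(1-1/C)^{1/(H+1)}\big]\,u+O(\log u)\Big).$$

A dual method with a contracted step attains this bound, and no algorithm in the model does better. We also show that, with polynomially many models and a sufficiently large polynomial query budget, a constant-factor approximation takes $\Theta(u/\log u)$ sequential training rounds. This remains true when each round trains polynomially many products.

## 1 Introduction

A common way to combine diffusion models $q_1,\dots,q_m$ is to sample from a product $\prod_i q_i^{\lambda_i}$ [2, 3]. Khalafi et al. [1] remove the need to choose the exponents by hand. They minimize $\max_i D_{\rm KL}(p\|q_i)$ over distributions $p$ and show that the optimal exponents are Lagrange multipliers. Their primal-dual algorithm alternates between training a model of the current product and updating the multipliers. Since training is expensive, their image and audio experiments on product composition use a dual-only variant that trains nothing.

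They list the convergence and sample complexity of such algorithms as open [1, Appendix A]. One might hope that the only obstacle is the primal step, so that with a perfect trainer a few well-chosen dual updates would suffice. We show that this is false in the worst case, and we compute how much each training run can save. Our contributions are as follows.

**(i) Problem formulation**

- We give an oracle model that counts training rounds and inference queries separately (Section 2). It covers both composition algorithms of [1], with the primal step idealized, as well as weight sweeps and MCMC or particle corrections.

**(ii) Theoretical analysis**

- Given a bound $u$ on the optimal value and a target $B>u$, define
$$L_H(u,B):=B\big[1-(1-u/B)^{1/(H+1)}\big].$$
We reach value $B+1$, up to a small total variation error, with $H$ training runs and $e^{L_H(u,B)}$ queries times a polynomial factor (Section 3).
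- We construct instances on which every algorithm needs this many queries, up to polynomial factors, when $H$ and $B/u$ are fixed and the oracle and sampling errors are inverse polynomial (Section 4). The densities are smooth and share a bounded support. The oracle is accurate at every point and every noise level.

**(iii) Consequences in this model** (Section 5)

- If the target is $u$ itself, no fixed number of training runs improves the exponent $u$ of training-free sampling.
- As the allowed approximation factor grows, the exponent falls to $u/(H+1)$ and no further.
- With polynomial query budgets, nearly linearly many sequential rounds are needed, even if each round is a large parallel sweep over weights.

## 2 Composition with Limited Training and Queries

Section 2.1 recalls the composition problem, and Section 2.2 describes how an algorithm may access the models.

### 2.1 Composition in distribution space

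Let $q_1,\dots,q_m$ be densities on $\mathbb R^d$. The product composition problem (UR-C) of [1] is

$$u^\star:=\inf_p U(p),\qquad U(p):=\max_i D_{\rm KL}(p\|q_i).$$

We assume $u^\star<\infty$. For $\lambda$ in the probability simplex $\Delta$, define the dual function and the weighted product by

$$D(\lambda):=-\log\int\prod_i q_i^{\lambda_i},\qquad q^{(\lambda)}:=e^{D(\lambda)}\prod_i q_i^{\lambda_i}.$$

Terms with $\lambda_i=0$ are omitted. Expanding the logarithms gives the standard identity behind [1, Theorem 3]:

$$\sum_i\lambda_iD_{\rm KL}(p\|q_i)=D_{\rm KL}(p\|q^{(\lambda)})+D(\lambda).\tag{1}$$

Thus $q^{(\lambda)}$ minimizes the Lagrangian, and $0\le D(\lambda)\le u^\star$. Taking $\lambda$ uniform and $p=q^{(\lambda)}$ shows that equal weights achieve $U(q^{(\lambda)})\le mu^\star$.

### 2.2 Access to diffusion models

For a density $g$, write $g_\sigma:=g*\mathcal N(0,\sigma^2I)$ and $g_0:=g$. The variance-preserving convention of [1] differs by a rescaling. An algorithm initially holds $q_1,\dots,q_m$ and has two kinds of operation.

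**Queries.** A query to a held model $g$ is one of the following.

- A *sample* query returns an exact independent draw from $g$.
- An *evaluation* at any $x\in\mathbb R^d$ and $\sigma\ge0$ returns $\log g_\sigma(x)$ within $\varepsilon$, or $-\infty$ if the density vanishes. For $\sigma>0$ it also returns the denoiser $x+\sigma^2\nabla\log g_\sigma(x)$ within Euclidean distance $\varepsilon$.

The answers to evaluations are fixed functions of $(g,x,\sigma)$ and form part of the instance.

**Training rounds.** In a round of width $M$, the algorithm names up to $M$ vectors $\lambda\in\Delta$. From then on it also holds the exact products $q^{(\lambda)}$. This is the primal step of [1, Lemma 3], performed without error and at no charge in queries.

An *$(H,M,N)$-algorithm* uses at most $H$ rounds of width $M$ and at most $N$ queries, and then outputs one point. It may be randomized and fully adaptive, and its computation is unrestricted. It is *$(B,\delta)$-successful* on an instance if its output law is within total variation $\delta$ of some $p$ with $U(p)\le B$.

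Algorithm 2 of [1], with exact primal steps, has $M=1$ and one round per dual iteration. Its dual-only Algorithm 3 has $H=0$.

## 3 Composing with a Given Number of Training Runs

We describe the dual step in Section 3.1 and implement it with queries in Section 3.2.

### 3.1 Contracted dual step in distribution space

Fix $0<u<B$, and put $L:=L_H(u,B)$ and $\theta:=L/B$. Suppose we hold $g=q^{(\lambda)}$. We restrict the next multiplier to the contracted simplex $(1-\theta)\lambda+\theta\Delta$. For $\mu\in\Delta$, let

$$F(\mu):=-\log\int g^{1-\theta}\prod_iq_i^{\theta\mu_i},\qquad p_\mu:=q^{((1-\theta)\lambda+\theta\mu)}.$$

Substituting the definition of $g$ gives

$$D\big((1-\theta)\lambda+\theta\mu\big)=(1-\theta)D(\lambda)+F(\mu).\tag{2}$$

Applying (1) to the $m+1$ models $g,q_1,\dots,q_m$ gives

$$(1-\theta)D_{\rm KL}(p\|g)+\theta\sum_i\mu_iD_{\rm KL}(p\|q_i)=D_{\rm KL}(p\|p_\mu)+F(\mu).\tag{3}$$

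The function $F$ measures both dual progress and the logarithmic cost of rejection sampling. If $F\le L$ throughout $\Delta$, every $p_\mu$ is affordable, and (3) leads to a distribution of value about $L/\theta=B$. Otherwise, training at a point with $F(\mu)>L$ raises the dual value faster than the recursion

$$v_0=0,\qquad v_{k+1}=(1-\theta)v_k+L.\tag{4}$$

Its solution is $v_k=B[1-(1-\theta)^k]$, so $v_{H+1}=u$. When $u^\star\le u$, the second case therefore occurs at most $H$ times.

### 3.2 Contracted dual step for diffusion models

Let $\hat g$ and $\hat q_i$ be the densities reported by evaluations at $\sigma=0$. Define a proposal and acceptance probabilities by

$$r:=\frac{g+\sum_iq_i}{m+1},\qquad \hat w_\mu:=\frac{\hat g^{1-\theta}\prod_i\hat q_i^{\theta\mu_i}}{\hat g+\sum_i\hat q_i}\in[0,1].$$

Set

$$\xi:=\frac{\min\{\delta^2,\theta\}}{20},\qquad G:=\Big\lceil\frac{m(L+2)}{\xi}\Big\rceil,\qquad y_0:=\frac{e^{-L-1}}{m+1},\qquad n:=\Big\lceil\frac{3}{\xi^2y_0}\log\frac{2(H+2)G^m}{\xi}\Big\rceil.$$

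Let $\mathcal G$ be the set of points of $\Delta$ whose coordinates are positive multiples of $1/G$.

**Algorithm 1 (Contracted dual ascent).** Start with $\lambda=(1,0,\dots,0)$ and $g=q_1$. For $h=0,\dots,H$:

1. Draw $x_1,\dots,x_n\sim r$, and set $\hat F(\mu):=-\log\big(\frac{m+1}{n}\sum_j\hat w_\mu(x_j)\big)$.
2. Choose $\hat\mu$ maximizing $\hat F$ over $\mathcal G$.
3. If $\hat F(\hat\mu)\le L+4\xi$, draw up to $n$ fresh points from $r$, accepting each with probability $\hat w_{\hat\mu}$. Return the first accepted point, if any, and stop.
4. Otherwise, if $h<H$, set $\lambda\leftarrow(1-\theta)\lambda+\theta\hat\mu$ and train $g\leftarrow q^{(\lambda)}$.

If no point has been returned, output the origin.

**Theorem 1 (Upper bound).** *Let $u^\star\le u<B$, $u>0$, $\delta\in(0,1)$ and $\varepsilon\le\xi$. Algorithm 1 is $(B+1,\delta)$-successful. It trains at most $H$ models, and its number of queries is at most*

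$$(H+2)(m+2)n=O\Big(e^{L}\,\frac{(H+1)m^3}{\xi^2}\log\frac{m(H+2)(L+2)}{\xi}\Big),\qquad L=L_H(u,B).$$

The proof is in Appendix C.1. It needs no smoothness and no bound on likelihood ratios.

## 4 Lower Bounds for Constrained Composition

Section 4.1 builds hard instances on finitely many modes. Section 4.2 places the modes in $\mathbb R^d$ so that queries cannot find the light ones.

### 4.1 Hard instances in distribution space

Fix $H\ge0$, $M\ge1$ and $\delta\in(0,1/4]$. A *cost table* has $J$ rows, called modes, divided into layers $0,\dots,H+1$. The last layer is a single mode. The entry $A_{a,i}\in[0,\infty)$ means that model $i$ gives mode $a$ mass proportional to $e^{-A_{a,i}}$. Write $A_a(\lambda):=\sum_i\lambda_iA_{a,i}$.

**Definition 1.** A table with random entries is *$(L,u,B)$-hard* if it satisfies the following.

- **(H1)** Every model assigns cost $0$ to some mode in layer $0$, and cost at least $L$ to every mode outside layer $0$.
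- **(H2)** For $1\le h\le H$, conditionally on the rows in layers below $h$, each fixed $\lambda\in\Delta$ satisfies
$$\min_{a\text{ in layers}>h}A_a(\lambda)\ \ge\ \min_{a\text{ in layers}\le h}A_a(\lambda)+L-1\tag{5}$$
with probability at least $1-\delta/(4HM)$.
- **(H3)** Some convex combination of the rows has all entries at most $u$. Some $\mu\in\Delta$ has $A_a(\mu)\ge B$ for every mode except the last.

By (H1) and (H2), each training round exposes at most one further layer. By (H3), the last layer is needed to beat $B$.

In both constructions below, models are indexed by pairs $(z,\pm)$. Layer $0$ has two modes, $+$ and $-$. Each costs $0$ for models of the same sign and $2B$ for models of the opposite sign. All other costs depend only on $z$.

**Nested table.** Let $0<u<B$ and $L=L_H(u,B)$, and take $v_k$ from (4). Put $b:=\lceil4(H+1)MB/\delta\rceil$. Let $z$ range over words in $\{1,\dots,b\}^H$, and draw a secret word $\zeta$ uniformly. Let $\ell(z)$ be one plus the length of the longest common prefix of $z$ and $\zeta$. For $1\le k\le H+1$, layer $k$ is a single mode with costs

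$$A_{k,(z,\pm)}=\begin{cases}L+v_{k-1},&\ell(z)<k,\\ L,&\ell(z)=k,\\ B,&\ell(z)>k.\end{cases}\tag{6}$$

**Lemma 1.** *The nested table is $(L,u,B)$-hard.*

The proof, in Appendix C.2, finds a mixture of modes $1,\dots,k$ that costs exactly $v_k$ wherever $\ell(z)\le k$. The instance thus follows the recursion that bounds the progress of Algorithm 1.

**Flat table.** The nested table has exponentially many models in $H$. A second table avoids this, at the price of a smaller exponent. Let $H\ge1$ and put

$$L:=\frac{u}{H+1},\qquad s:=\Big\lceil\log_2\frac{4HM}{\delta}\Big\rceil,\qquad R:=sHB.$$

Let $z$ range over $\{1,\dots,\lceil2R\rceil\}$. For $1\le k\le H$ and $1\le j\le s$, draw independent uniform indices $\zeta_{k,j}$ from this set. Layer $k$ has $s$ modes, and its $j$-th mode costs $kL+R\,\mathbf 1\{z=\zeta_{k,j}\}$. The last mode costs $u$ for every model.

**Lemma 2.** *The flat table is $(u/(H+1),u,B)$-hard.*

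Appendix C.3 contains the proof.

### 4.2 Hard instances for diffusion models

Small mass alone does not hide a mode from a score oracle. At low noise, the denoiser points to the nearest part of the support, whatever its mass. We therefore make each mode a random cloud of bumps, and make each layer's clouds smaller by a factor of at least $e^L$.

Let $\mathsf P$ be uniform on the ball of radius $1/2$ about the origin. Let $\phi$ be a smooth, radial, radially nonincreasing density supported in the ball of radius $1/8$. A cloud of centers $c_1,\dots,c_n$ has density $\nu:=\frac1n\sum_j\phi(\cdot-c_j)$. Call the cloud *$V$-regular* if every open ball $E$ with $n\mathsf P(E)\ge V$ contains at least $n\mathsf P(E)/2$ centers.

**Lemma 3 (A large cloud hides a small one).** *Let $\nu$ be the density of a fixed $V$-regular cloud of $n$ centers. Let $\nu'$ be the density of a cloud of $n'$ independent draws from $\mathsf P$. For all $x\in\mathbb R^d$, $\sigma\ge0$ and $T>0$,*

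$$\Pr\big[\nu'_\sigma(x)>T\,\nu_\sigma(x)\big]\le\frac{Vn'}{n}+\frac2T.$$

The proof is in Appendix C.4. The point and the noise level may be chosen with full knowledge of the large cloud, which lets us handle adaptive queries.

**Lemma 4 (From tables to models).** *There is an absolute constant $c>0$ with the following property. Suppose an $(L,u,B)$-hard table with $J$ modes and $m$ models exists, and let $\varepsilon\in(0,1]$. Then there is a dimension $d=O\big((H+1)(L+1)+\log(J/\delta)\big)$ such that, for every $(H,M,N)$-algorithm with*

$$N\le\frac{c\,\delta\,\varepsilon}{(Jd)^2}\,e^{L},\tag{7}$$

*some instance of $m$ smooth densities, with common support in the unit ball of $\mathbb R^d$, satisfies*

$$u^\star\le u+\log J\qquad\text{and}\qquad U(p)\ge(1-2\delta)B-\log J\tag{8}$$

*for every $p$ within total variation $\delta$ of the algorithm's output law.*

Appendix C.5 gives the proof. Combining Lemmas 1, 2 and 4 yields the lower bound.

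**Theorem 2 (Lower bound).** *Let $0<u<B$, $\delta\in(0,1/4]$ and $\varepsilon\in(0,1]$. Take either set of parameters below, with $d$ as in Lemma 4. Then for every $(H,M,N)$-algorithm obeying (7), there is an instance with $m$ models on which (8) holds.*

*(a) $H\ge0$, $\ L=L_H(u,B)$, $\ J=H+3$, $\ m=2\lceil4(H+1)MB/\delta\rceil^H$.*

*(b) $H\ge1$, $\ L=u/(H+1)$, $\ J=sH+3$, $\ m=2\lceil2sHB\rceil$, where $s=\lceil\log_2(4HM/\delta)\rceil$.*

**Remark 1.** In (b), the query threshold does not depend on $B$. With $\delta=1/4$, an algorithm below the threshold cannot guarantee a value better than $\Omega(m/(sH))-\log J$. Equal weights guarantee $mu^\star$ after one training run. Their linear dependence on $m$ therefore cannot be avoided below the threshold.

## 5 The Trade-off between Training and Queries

In this section $u\to\infty$, $\delta=1/u$ and $\varepsilon=u^{-3}$. An algorithm *achieves factor $C$* for $m$ models if it is $(Cu,\delta)$-successful on all instances with $u^\star\le u$ and at most $m$ models, in any dimension.

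**Theorem 3 (Exact exponent).** *Fix $H\ge0$ and $C>1$. The least $N$ for which an $(H,1,N)$-algorithm achieves factor $C$ for $u^{2H+1}$ models satisfies*

$$\log N=\alpha_H(C)\,u+O_{H,C}(\log u),\qquad \alpha_H(C):=C\Big[1-\Big(1-\frac1C\Big)^{1/(H+1)}\Big].$$

*The lower bound already holds in dimension $O_{H,C}(u)$.*

The proof is in Appendix C.6. Table 1 lists some values of the exponent.

| $\alpha_H(C)$ | $C\to1$ | $C=1.01$ | $C=1.1$ | $C=2$ | $C\to\infty$ |
|---|---|---|---|---|---|
| $H=0$ | 1 | 1 | 1 | 1 | 1 |
| $H=1$ | 1 | 0.91 | 0.77 | 0.59 | 0.50 |
| $H=3$ | 1 | 0.69 | 0.50 | 0.32 | 0.25 |
| $H=9$ | 1 | 0.37 | 0.23 | 0.13 | 0.10 |

*Table 1: Worst-case query exponent with $H$ training runs and approximation factor $C$.*

The first row applies to dual-only composition with any inference-time correction. Without training, relaxing the target by a constant factor does not lower the exponent. The first column shows the converse. An algorithm achieving factor $1$ achieves every factor $C>1$, so it needs $e^{(1-o(1))u}$ queries for every fixed $H$. The exponent drops only when training and approximation are both allowed.

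**Theorem 4 (Number of rounds).** *Fix $C>1$. There is a constant $a$ such that the following holds whenever $u^a\le N\le e^u$ and $1\le M\le N$. The least $H$ for which an $(H,M,N)$-algorithm achieves factor $C$ for $u^4$ models satisfies*

$$H+1=\Theta_C(u/\log N).$$

Appendix C.7 contains the proof. The upper bound trains one model per round, so parallel sweeps save at most a constant factor in rounds.

**Remark 2.** These bounds also apply to finding the weights. Suppose a procedure returns $\lambda$ with $U(q^{(\lambda)})\le B$ with probability at least $1-\delta$. One more round and one sample query make it $(B,\delta)$-successful. Our lower bounds thus apply to it with $H+1$ in place of $H$.

## 6 Conclusion

Strong duality identifies the optimal composition, but finding it can be expensive even with a perfect primal step. In our oracle model, the single recursion (4) describes both the progress that a training run guarantees and the most it can achieve on a hard instance. This gives the exact worst-case query exponent for every fixed number of training runs and every fixed approximation factor.

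## References

[1] S. Khalafi, I. Hounie, D. Ding, A. Ribeiro. Composition and alignment of diffusion models using constrained learning. NeurIPS, 2025. arXiv:2508.19104.

[2] Y. Du et al. Reduce, reuse, recycle: Compositional generation with energy-based diffusion models and MCMC. ICML, 2023.

[3] M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.

[4] F. Nielsen. Revisiting Chernoff information with likelihood ratio exponential families. arXiv:2207.03745, 2022.

[5] A. Balsubramani. Information from coincidences. arXiv:2606.25042, 2026.

[6] D. Soiffer, C. Squires, Y. Guan, J. Hartford, P. Ravikumar. Catastrophic compositional generation: Why vanilla diffusion models fail to extrapolate. arXiv:2606.23920, 2026.

[7] Z. Xun, E. Price. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

[8] Settling the query complexity of diffusion model sampling. arXiv:2612.31494, 2026.

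[9] Y. Kou, Y. Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.

[10] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun. Diffusion posterior sampling is computationally intractable. ICML, 2024.

[11] X. Lyu, H. Wu, J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.

[12] A. da Cunha, M. M. Høgsgaard, K. G. Larsen. Optimal parallelization of boosting. NeurIPS, 2024. arXiv:2408.16653.

[13] P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Comput., 2015.

[14] J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[15] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity, 1994.

[16] N. Doikov, Y. Nesterov. Affine-invariant contracting-point methods for convex optimization. Math. Program., 2023.

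[17] X. Huang et al. One-shot safety alignment for large language models via optimal dualization. arXiv:2405.19544, 2024.

[18] M. Anthony, J. Shawe-Taylor. A result of Vapnik with applications. Discrete Appl. Math., 1993.

[19] R. M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. Adv. Math., 1979.

## A Limitations

The results are worst-case bounds for black-box access, and they do not predict performance on particular image models. The lower bounds cover training on the Lagrangian of [1], but not other training objectives or inspection of network weights. They scale linearly with $\varepsilon$. Their exponent is therefore unchanged for $\varepsilon=e^{-o(L)}$, but they say nothing about exact real-valued evaluations.

The upper bound assumes exact training, exact samples and uniformly accurate log-densities, and it counts queries rather than computation. The lower bound of Theorem 3 uses a number of models that grows with $u$ when $H\ge1$. We do not determine the exact exponent for a prescribed small $m$, or for rounds of width $M\ge m$.

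## B Related Work

**Composition of diffusion models.** The constrained formulation and the two algorithms we study are from [1]. The value $u^\star$ is the Chernoff information when $m=2$ [4], and its multiway version in general [5]. MCMC [2] and Feynman–Kac correctors [3] sample products with given weights. Soiffer et al. [6] conjecture that inference-time composition is infeasible in certain settings, and emphasize score errors in regions of low density. Our case $H=0$ gives a barrier under uniform accuracy, with the exponent one expects from rejection sampling. The main contribution is the case $H\ge1$, for which we know of no earlier trade-off.

**Lower bounds for diffusion sampling.** Xun and Price [7] and later work [8, 9] prove query and round lower bounds for sampling from one model. Random codebooks, oracles that omit small contributions, and coupling with an uninformed execution appear in [7, 8], and we use all three. Those bounds are polynomial in the dimension and rest on score accuracy in an average sense. Lemma 3 lets us require accuracy everywhere, including for adaptively trained products. Gupta et al. [10] prove cryptographic hardness of posterior sampling.

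**Rounds in Lagrangian methods.** The closest analogue is parallel boosting [11, 12], where the product of rounds and logarithmic work is known up to logarithmic factors. The analysis in [12] also argues that a reweighted distribution is either reachable by sampling or certifies progress. Lower bounds for Dantzig–Wolfe methods and for packing and covering programs appear in [13, 14]. These works use different oracles and determine orders of growth, whereas Theorem 3 determines the constant in the exponent as a function of $H$ and $C$.

Revealing one piece of a hard function per round by means of increasing offsets goes back to Nemirovski [15], and the flat table follows that pattern. Optimizing over a contracted feasible set is the idea of contracting-point methods [16]. Estimating a dual function from samples of a reference model appears in [17]. To our knowledge, the nested table (6) and its exact match with the contracted step are new.

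## C Proofs

### C.1 Proof of Theorem 1

**Estimation.** Let $\bar Y$ be the mean of $n$ independent, identically distributed variables in $[0,1]$ with expectation $y$. Bernstein's inequality gives

$$\Pr\big[|\bar Y-y|>\xi\max\{y,y_0\}\big]\le2e^{-n\xi^2y_0/3}.$$

Outside this event, $\log\max\{\bar Y,y_0\}$ and $\log\max\{y,y_0\}$ differ by at most $2\xi$.

Since $\varepsilon\le\xi$, the function $\hat w_\mu$ is within a factor $e^{\pm2\xi}$ of its exact counterpart, whose mean under $r$ is $e^{-F(\mu)}/(m+1)$. Also $|\mathcal G|\le G^m$. Hence in each iteration, except with probability $\xi/(H+2)$,

$$\big|\min\{\hat F(\mu),L+1\}-\min\{F(\mu),L+1\}\big|\le4\xi\quad\text{for all }\mu\in\mathcal G.\tag{9}$$

Assume (9) holds in every iteration, and note that $10\xi<1$.

**Termination.** If the test in step 3 fails, then (9) gives $F(\hat\mu)>L$. The initial dual value is $0$. If the test failed $H+1$ times, (2) and (4) would give a multiplier with dual value greater than $v_{H+1}=u\ge u^\star$. This contradicts (1), so the test passes in some iteration.

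In that iteration, $\hat F\le L+4\xi$ on all of $\mathcal G$. Neither truncation in (9) is then active, so

$$F(\mu)\le L+8\xi\quad\text{and}\quad F(\mu)\le F(\hat\mu)+8\xi\qquad\text{for all }\mu\in\mathcal G.\tag{10}$$

**A nearby feasible distribution.** Let $\mathcal P:=\{p:U(p)<\infty\}$ and

$$\Phi_i(p):=(1-\theta)D_{\rm KL}(p\|g)+\theta D_{\rm KL}(p\|q_i),\qquad\Phi^\star:=\inf_{p\in\mathcal P}\max_i\Phi_i(p).$$

Each $\Phi_i$ is nonnegative and convex, and it is finite on $\mathcal P$ by (1). Consider the vectors in $\mathbb R^m$ that dominate $(\Phi_i(p))_i$ for some $p\in\mathcal P$. They form a convex set disjoint from $(-\infty,\Phi^\star)^m$. A separating hyperplane gives $\mu^\star\in\Delta$ with $\sum_i\mu^\star_i\Phi_i\ge\Phi^\star$ on $\mathcal P$.

There is $\mu\in\mathcal G$ with $\mu\ge(1-m/G)\mu^\star$ coordinatewise. To find it, take numerators $\lfloor(G-m)\mu_i^\star\rfloor+1$ and increase one of them until they sum to $G$. All coordinates of $\mu$ are positive, so (3) shows that $p_\mu\in\mathcal P$ and

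$$F(\mu)=\sum_i\mu_i\Phi_i(p_\mu)\ge(1-m/G)\Phi^\star.$$

Since $F(\mu)\le L+1$ and $m/G\le\xi/(L+2)$, this gives $\Phi^\star\le F(\mu)+\xi$. Choose $p\in\mathcal P$ with $\max_i\Phi_i(p)\le F(\mu)+2\xi$. By (10) and (3),

$$U(p)\le\frac{L+10\xi}{\theta}\le B+1,\qquad D_{\rm KL}(p\|p_{\hat\mu})=\sum_i\hat\mu_i\Phi_i(p)-F(\hat\mu)\le10\xi.$$

By Pinsker's inequality, $p$ and $p_{\hat\mu}$ are within total variation $\sqrt{5\xi}$.

**Sampling.** Each proposal is accepted with probability at least $e^{-L-10\xi}/(m+1)\ge y_0$. All $n$ are rejected with probability at most $e^{-ny_0}\le\xi/(H+2)$. An accepted point has density at least $e^{-4\xi}p_{\hat\mu}$, so its law is within total variation $4\xi$ of $p_{\hat\mu}$.

The total probability of an estimation or sampling failure is at most $\xi$. Condition on no failure, and average the distributions $p$ over the finitely many possible final pairs $(\lambda,\hat\mu)$. By convexity, the average has value at most $B+1$. Its distance from the output law is at most $\sqrt{5\xi}+5\xi\le\delta$.

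Finally, there are at most $(H+2)n$ proposals, and each costs $m+2$ queries. ∎

### C.2 Proof of Lemma 1

Condition (H1) holds because $B\ge L$.

We claim that for each $1\le k\le H+1$, some convex combination $\pi_k$ of rows $1,\dots,k$ equals $v_k$ where $\ell(z)\le k$ and equals $B$ where $\ell(z)>k$. For $k=1$, take row $1$. For $k>1$, put $t:=1-v_{k-1}/B$ and $\pi_k:=(1-t)\pi_{k-1}+tA_k$. By (4), $v_k=v_{k-1}+tL$. The entries of $\pi_k$ are

$$\begin{aligned}
\ell(z)<k:&\quad(1-t)v_{k-1}+t(L+v_{k-1})=v_k,\\
\ell(z)=k:&\quad(1-t)B+tL=v_k,\\
\ell(z)>k:&\quad(1-t)B+tB=B.
\end{aligned}$$

This proves the claim.

For (H3), all entries of $\pi_{H+1}$ equal $u$. The uniform distribution on the two models $(\zeta,+)$ and $(\zeta,-)$ gives cost $B$ to every mode except the last.

For (H2), the rows in layers below $h$ depend only on $\zeta_1,\dots,\zeta_{h-1}$. Condition on these letters and fix $\lambda$. Let $\omega$ be the weight that $\lambda$ puts on models with $\ell(z)>h$. Such models must have $z_h=\zeta_h$, so $\mathbb E\,\omega\le1/b$. By Markov's inequality, $\omega B\le1$ except with probability $B/b\le\delta/(4HM)$.

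By the claim, some mode in layers $1,\dots,h$ has cost at most $(1-\omega)v_h+\omega B$ under $\lambda$. By (6), a mode $k>h$ costs at least $L+v_h$ where $\ell(z)\le h$, and at least $L$ elsewhere. Its cost under $\lambda$ is thus at least $L+(1-\omega)v_h$. The difference is at least $L-\omega B\ge L-1$. ∎

### C.3 Proof of Lemma 2

Condition (H1) is immediate.

For (H3), the last row is constant and equal to $u$. Let $\mu$ be the law of $(\zeta_{k,j},\pm)$ when $k$, $j$ and the sign are uniform. Under $\mu$, both modes in layer $0$ cost $B$, and each mode in layers $1,\dots,H$ costs at least $R/(sH)=B$.

For (H2), fix $\lambda$. Fewer than $R$ indices $z$ carry total weight greater than $1/R$. The indices $\zeta_{h,1},\dots,\zeta_{h,s}$ are independent of the earlier layers, so they all carry such weight with probability at most $2^{-s}\le\delta/(4HM)$. Otherwise some mode in layer $h$ costs at most $hL+1$. Every mode in a later layer costs at least $(h+1)L$. ∎

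### C.4 Proof of Lemma 3

Put $\psi(c):=\phi_\sigma(x-c)$. A convolution of radially nonincreasing radial densities is again of this form. Hence for $t>0$, the set $\{\psi>t\}$ is an open ball or is empty. Define

$$\tau:=\inf\{t\ge0:\mathsf P(\psi>t)\le V/n\}.$$

For $0<t<\tau$, regularity applies to $\{\psi>t\}$. Writing $\mathsf P_n$ for the empirical law of the fixed cloud, we obtain

$$\nu_\sigma(x)=\int_0^\infty\mathsf P_n(\psi>t)\,dt\ge\frac12\int_0^\tau\mathsf P(\psi>t)\,dt=\frac12\,\mathbb E_{\mathsf P}\min\{\psi,\tau\}.$$

By right-continuity, $\mathsf P(\psi>\tau)\le V/n$. So, except with probability $Vn'/n$, all random centers $c_j'$ satisfy $\psi(c'_j)\le\tau$. In that case $\nu'_\sigma(x)$ equals

$$Y:=\frac1{n'}\sum_j\min\{\psi(c_j'),\tau\}.$$

We have $\mathbb EY\le2\nu_\sigma(x)$, so Markov's inequality gives $\Pr[Y>T\nu_\sigma(x)]\le2/T$. This also holds when $\nu_\sigma(x)=0$, since then $Y=0$ almost surely. ∎

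### C.5 Proof of Lemma 4

**The models.** Draw the table. Independently, give each mode $a$ in layer $k$ a cloud of $n_a:=\lceil e^L\rceil^{H+1-k}$ independent centers from $\mathsf P$, with density $\nu_a$. Let $n_{\rm tot}:=\sum_an_a$ and

$$d:=\Big\lceil\log_2\frac{8n_{\rm tot}^2}{\delta}\Big\rceil,\qquad V:=16\log\frac{16J(2n_{\rm tot}+1)^{d+1}}{\delta}.$$

Then $d$ has the stated order, and $V=O(d^2)$. Define

$$q_i:=\frac1{Z_i}\sum_ae^{-A_{a,i}}\nu_a,\qquad Z_i:=\sum_ae^{-A_{a,i}}\in[1,J].$$

Call the draw *separated* if all centers are more than $1/4$ apart. Each pair violates this with probability at most $2^{-d}$, so separation fails with probability at most $\delta/8$. On a separated draw, the $\nu_a$ have disjoint supports. Therefore

$$q^{(\lambda)}=\frac{\sum_aw_a\nu_a}{\sum_aw_a},\qquad w_a:=e^{-A_a(\lambda)}.\tag{11}$$

The pretrained models correspond to the vertices of $\Delta$. For the analysis, we answer queries using the right side of (11) on all draws. The draw selected at the end will be separated.

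**Regularity.** We use the relative deviation inequality of Vapnik and Chervonenkis [18]. For a class of sets with growth function $S$ and $n$ independent draws from $\mathsf P$, it states that

$$\Pr\big[\exists E:\ \mathsf P(E)-\mathsf P_n(E)>t\sqrt{\mathsf P(E)}\,\big]\le4S(2n)e^{-nt^2/4}.$$

Balls have VC dimension $d+1$ [19], so $S(2n)\le(2n+1)^{d+1}$. A cloud that is not $V$-regular has such a deviation with $t=\frac12\sqrt{V/n}$. By the choice of $V$, all $J$ clouds are $V$-regular except with probability $\delta/4$.

**The oracle.** Let $\eta:=\varepsilon/(4J)$. Given nonnegative numbers $y=(y_a)$, call a mode outside layer $0$ *negligible* if $y_a$ is at most $\eta$ times the sum of $y$ over all earlier layers. Let $\mathcal K(y)$ be the set of remaining modes. It carries at least a fraction $1-\varepsilon/4$ of the total.

For an evaluation of (11) at $(x,\sigma)$, put $y_a:=w_a\nu_{a,\sigma}(x)$. For $\sigma>0$, let $f_a:=x+\sigma^2\nabla\log\nu_{a,\sigma}(x)$. The oracle returns

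$$\log\sum_{a\in\mathcal K(y)}y_a-\log\sum_{a\in\mathcal K(w)}w_a\qquad\text{and}\qquad\frac{\sum_{a\in\mathcal K(y)}y_af_a}{\sum_{a\in\mathcal K(y)}y_a}.\tag{12}$$

The exact answers are the same expressions with all modes included. The error in the first is at most $-\log(1-\varepsilon/4)\le\varepsilon$. By Tweedie's formula, each $f_a$ is a posterior mean and so lies in the unit ball. The error in the second is therefore at most $\varepsilon/2$. Thus (12) is a fixed oracle that is $\varepsilon$-accurate everywhere.

**A simulated execution.** Say that the algorithm is in *stage $h$* after completing exactly $h$ rounds. In stage $h$, call layers $0,\dots,h$ *visible* and the others *hidden*. Consider a simulated execution in which every query is answered using (11) and (12) with the hidden modes deleted. Through stage $h$, this execution depends only on its own randomness and on the rows and clouds of layers $0,\dots,h$.

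Couple it with the real execution as follows. Both use the same algorithmic randomness. At a sample query, the real answer is the simulated sample, unless an independent coin replaces it with a draw from the hidden part of (11). The probability of replacement is the mass of that part. At an evaluation, the two answers agree whenever all hidden modes are negligible for both $w$ and $y$. This is because the status of a visible mode depends only on visible modes.

Call a query of the simulated execution *discrepant* if the real answer to it differs from the simulated one. If no query is discrepant, the two executions have the same output.

**Training rounds.** In the simulation, the vectors chosen in round $h$ depend on the table only through layers below $h$. By (H2) and a union bound, every vector of every round $h$ satisfies (5), except with probability $\delta/4$.

Once (5) holds for a vector at some $h$, it holds at all larger $h$, since the left side can only increase and the right side can only decrease. By (H1), it holds for the pretrained models at every stage, including stage $0$.

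**Queries.** If $N=0$, there is nothing to bound. Otherwise (7), with $c$ small, implies $e^{1-L}\le\eta$.

Fix $j$ and $h$. Condition on the table, the clouds in layers $0,\dots,h$, and the randomness of the simulation. This determines whether query $j$ occurs in stage $h$ and, if so, what it is. The hidden clouds remain independent draws from $\mathsf P$.

Suppose the visible clouds are regular and the queried model satisfies (5). Let $a^\circ$ be a visible mode of largest weight. Every hidden mode $a$ satisfies

$$w_a\le e^{1-L}w_{a^\circ},\qquad n_a\le e^{-L}n_{a^\circ}.$$

A sample query is therefore discrepant with probability at most $Je^{1-L}$.

For an evaluation, every hidden mode is negligible for $w$. It is also negligible for $y$ unless $\nu_{a,\sigma}(x)>\eta e^{L-1}\nu_{a^\circ,\sigma}(x)$. By Lemma 3 and a union bound over hidden modes, the query is discrepant with probability at most

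$$Je^{-L}\Big(V+\frac6\eta\Big)=O\Big(\frac{J^2d^2e^{-L}}{\varepsilon}\Big).$$

This bound covers sample queries too. For fixed $j$, the events that query $j$ occurs in stage $h$ are disjoint. Summing over $h$ and $j$, and using (7) with $c$ small enough, gives a total of at most $\delta/4$.

**The output.** The last mode has one center, and the simulated output is independent of it. That output lies in the support of the last mode with probability at most $4^{-d}\le\delta/8$.

The failure probabilities for separation, regularity, training, queries and the output sum to at most

$$\frac\delta8+\frac\delta4+\frac\delta4+\frac\delta4+\frac\delta8=\delta.$$

So, with probability at least $1-\delta$, the draw is separated and the real output misses the last mode. By averaging, there is a separated draw on which the output lies in the last mode with probability at most $\delta$. Fix this instance.

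**The values.** Let $(\pi_a)$ be the coefficients of the convex combination in (H3). Since the supports are disjoint,

$$D_{\rm KL}\Big(\sum_a\pi_a\nu_a\,\Big\|\,q_i\Big)=\sum_a\pi_a\big(\log\pi_a+A_{a,i}+\log Z_i\big)\le u+\log J.$$

This bounds $u^\star$.

Now let $p$ be within total variation $\delta$ of the output law. We may assume $U(p)<\infty$, so the masses $p_a$ that it gives the modes sum to one. The last mode has mass at most $2\delta$. By data processing and $Z_i\ge1$,

$$D_{\rm KL}(p\|q_i)\ge\sum_ap_a\big(\log p_a+A_{a,i}\big)\ge\sum_ap_aA_{a,i}-\log J.$$

Averaging over $i$ with the vector $\mu$ from (H3) gives $U(p)\ge(1-2\delta)B-\log J$. ∎

### C.6 Proof of Theorem 3

We have $L_H(u,B)=u\,\alpha_H(B/u)$, and $\alpha_H$ is smooth on $(1,\infty)$. Changing either argument of $L_H(u,Cu)$ by $O(1)$ therefore changes its value by $O(1)$.

For the upper bound, apply Theorem 1 with $B=Cu-1$. For large $u$, we have $\xi=1/(20u^2)\ge\varepsilon$, and the factor multiplying $e^L$ is polynomial in $u$.

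For the lower bound, apply Theorem 2(a) with $M=1$ and the parameters

$$u':=u-\log(H+3),\qquad B':=\frac{Cu+\log(H+3)+1}{1-2\delta}=Cu+O(1).$$

The instance has $O(u^{2H})$ models and dimension $O(u)$. By (8), it has $u^\star\le u$, and the algorithm is not $(Cu,\delta)$-successful on it. A successful algorithm must therefore violate (7), which gives $\log N\ge\alpha_H(C)u-O(\log u)$. ∎

### C.7 Proof of Theorem 4

For the upper bound, take $B=Cu-1$. The inequality $1-e^{-t}\le t$ gives

$$L_H(u,B)\le\frac{B}{H+1}\log\frac{B}{B-u}=O_C\Big(\frac u{H+1}\Big).$$

Hence some $H$ with $H+1=O_C(u/\log N)$ has $e^L\le\sqrt N$. By Bernoulli's inequality, $\theta\ge u/((H+1)B)=\Omega_C(1/u)$. So $\xi=1/(20u^2)\ge\varepsilon$ for large $u$. The remaining factor in Theorem 1 is polynomial in $u$, and it is at most $\sqrt N$ once $a$ is large enough.

For the lower bound, we may assume $1\le H\le u$. Indeed, the claim is trivial for larger $H$, and an algorithm with no rounds is also an algorithm with one round. Apply Theorem 2(b) with $u/2$ and $2Cu$ in place of $u$ and $B$. Since $M\le e^u$, we have

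$$s=O(u),\qquad J=O(u^2),\qquad d=O(u),\qquad m=O_C(u^3).$$

For large $u$, the instance has $u^\star\le u$, and (8) rules out $(Cu,\delta)$-success. A successful algorithm must violate (7), so

$$\frac{u}{2(H+1)}\le\log N+O(\log u)=O(\log N).\qquad∎$$
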